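# No ±1 game matrix of value 0 has the largest boosting gap at every step: Conjecture 2 of Nie, Warmuth, Vishwanathan and Zhang fails in every order $2^k\ge16$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n=2^k$. Nie, Warmuth, Vishwanathan and Zhang (COLT 2013) conjectured that a Hadamard matrix without its all-ones row has the largest boosting gap, at every step $t$, among the $(n-1)\times n$ matrices with entries $\pm1$ and game value 0. Wu gave a computer-assisted counterexample for the Sylvester matrix at $(n,t)=(16,6)$. This left open all larger orders, and the possibility that another Hadamard matrix works.

We show that for every $n=2^k\ge16$ no Hadamard matrix works, and that no other $\pm1$ matrix of this size and value can take its place. Each one is beaten by a Hadamard game matrix at $t=k$ or at $t=n-6$. The proof needs no computer.

We also determine the size of the failure in these orders. At its worst step, the Sylvester matrix misses the largest gap by a factor $\Theta(\sqrt{\log n})$. Up to a constant, no Hadamard matrix misses it by more. A suitably chosen Hadamard matrix is within an absolute constant factor of the largest gap at every step.

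## 1 Introduction

In the game-theoretic view of boosting, a $\pm1$ matrix records which hypotheses (columns) are correct on which examples (rows). An algorithm that has run for $t$ steps can mix at most $t$ columns. The gap at step $t$ is the amount by which the best such mixture falls short of the value of the game, so it bounds the progress of every algorithm.

Nie et al. [1] proposed a single hardest game for each $n=2^k$. It is obtained from a Hadamard matrix $H$ of order $n$ by deleting the all-ones row, which leaves a matrix $\hat H$. Their Conjecture 2 says that no $\pm1$ matrix of the same size and of value 0 has a larger gap at any step. They report a verification for $n=2,4,8$, and for $t\ge n-2$.

**Prior work.** The closest work is that of Wu [2]. Using 8008 dual certificates, Wu showed that the Sylvester matrix of order 16 is beaten at $t=6$ by another Hadamard matrix. That paper leaves two questions open: whether the conjecture fails for other pairs $(n,t)$, and whether it holds when $H$ may be chosen.

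Grønlund, Larsen and Mathiasen [3] refuted Conjecture 1 of [1] by bounding every gap by $O(\sqrt{\log(2n/t)/t})$; see also Reis and Rothvoss [4]. Extending a result of Klein and Young [5], they gave a matching lower bound for general boosting instances when $\log n\le t\le cn$. Neither bound decides Conjecture 2.

**Result.** We answer both questions of [2] for all $n=2^k\ge16$. Among $(n-1)\times n$ matrices with entries $\pm1$ and value 0, only the Sylvester game is optimal at $t=k$, and the Sylvester game is not optimal at $t=n-6$. Hence none of these matrices is optimal at both steps (Theorem 1).

Theorem 5 and Corollary 6 measure the failure. The Sylvester matrix is beaten at every step $t$ with $2^{C\sqrt k}\le t\le n/C$, and it loses a factor of order $\sqrt{\log n}$ near $t=\sqrt n$. An unbounded loss cannot be proved for all Hadamard matrices, because one of them satisfies the conjecture up to a constant factor. The proof of this last fact includes the upper bound $O(\sqrt{n-t}/n)$ on every gap for $t\ge n/2$. This is stronger than the bound of [3, 4] when $n-t=o(n)$.

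## 2 Definitions and the conjecture

Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Rows and columns are numbered from 0.

Let $\Delta_t$ be the set of probability vectors on the columns with at most $t$ nonzero entries. The game value used in [1] is $\mathrm{val}_D(U)=-\min_w\|Uw\|_\infty$, where $w$ ranges over all probability vectors. Call $U$ *admissible* if it is an $(n-1)\times n$ matrix with entries $\pm1$ and $\mathrm{val}_D(U)=0$. Its gap at step $t$ is

$$g_t(U)=-\max_{U_t}\mathrm{val}_D(U_t)=\min_{w\in\Delta_t}\|Uw\|_\infty ,$$

where $U_t$ ranges over the sub-matrices with $t$ columns.

**Conjecture 2 of [1].** *For $n=2^k$, every admissible $U$ and every $1\le t\le n$, we have $g_t(\hat H)\ge g_t(U)$.*

**The Hadamard matrix.** The kernel of $\hat H$ is spanned by the deleted row, so $\hat H$ has value 0 exactly when that row is constant. We therefore assume throughout that row 0 of a Hadamard matrix is all ones, and we put no other restriction on it. The Sylvester matrix $W=W_n$ has entries $(-1)^{\langle r,j\rangle}$, where $r,j\in\mathbb F_2^k$ are identified with integers through their binary digits.

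For a Hadamard matrix $H$ of order $n$ and a probability vector $w$, orthogonality gives $n\|w\|_2^2=1+\|\hat Hw\|_2^2$. As in [1], it follows that

$$\|w\|_2^2\le\frac1n+\|\hat Hw\|_\infty^2,\qquad g_t(\hat H)^2\ge\frac1t-\frac1n. \tag{1}$$

For a set $T$ of columns of $H$, let $u_T$ be their sum, and let $\pi(T)$ be the mean entry of their entrywise product. The entries of $u_T$ have mean square $|T|$. So if $|T|=3$, then $|u_T|=3$ on a quarter of the rows and $|u_T|=1$ on the rest. If $|T|=4$, then $|u_T|=2$ exactly where the product is $-1$. In that case the fractions of rows with $|u_T|=4,2,0$ are

$$\frac{1+\pi(T)}8,\qquad\frac{1-\pi(T)}2,\qquad\frac{3(1+\pi(T))}8. \tag{2}$$

## 3 The counterexamples

**Theorem 1.** *Let $n=2^k\ge16$. There is a Hadamard matrix $G$ of order $n$ such that every admissible matrix $M$ satisfies*

$$g_k(M)<1=g_k(\hat W)\qquad\text{or}\qquad g_{n-6}(M)\le\frac8{3n-8}<g_{n-6}(\hat G).$$

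*In particular, Conjecture 2 is false for every Hadamard matrix of order $n$.*

We first treat the step $t=k$. We then bound the Sylvester gap at $t=n-6$, and finally construct $G$.

**The step $t=k$.** The next lemma is the equality case of the greedy halving argument for set cover. It is an analogue, for arbitrary sign matrices, of the Bose–Burton theorem on blocking sets [6]. Its last step, which recognises $W$ by closure under products, is classical.

**Lemma 2.** *Let $n=2^k\ge16$. An admissible $M$ has $g_k(M)=1$ if and only if it arises from $\hat W$ by permuting rows, permuting columns and negating rows.*

*Proof.* We have $g_k(M)=1$ exactly when, for every set of $k$ columns, some row is constant on that set. Any $k$ points of $\mathbb F_2^k$ lie in an affine hyperplane, so $g_k(\hat W)=1$. The listed operations change no gap.

Conversely, suppose $g_k(M)=1$. Let $p$ be a probability vector with $Mp=0$, and let $J$ be its support. Let $H$ be $M$ with an all-ones row put on top, and write $h_j$ for its columns. For nonempty $S\subseteq J$, let $N(S)$ be the number of rows of $H$ that are constant on $S$. Then $N(S)\ge2$ whenever $|S|\le k$.

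Let $|S|<k$, and draw a column $j$ according to $p$. Since $Mp=0$, each of the $N(S)-1$ rows of $M$ that are constant on $S$ remains constant on $S\cup\{j\}$ with probability $1/2$. With positive probability $j\in S$, and then all of them remain. So for some $j\in J\setminus S$, strictly fewer than half remain. By integrality, $N(S\cup\{j\})\le N(S)/2$. Downward induction on $|S|$ gives

$$N(S)\ge2^{k+1-|S|}\qquad(S\subseteq J,\ 1\le|S|\le k). \tag{3}$$

For distinct $i,j\in J$ this says that $\langle h_i,h_j\rangle=2N(\{i,j\})-n\ge0$. Hence

$$1=\|Hp\|_2^2\ge n\|p\|_2^2\ge n/|J|\ge1.$$

Equality holds throughout. So $J$ contains all columns, and $H$ is a Hadamard matrix.

Now (2) and (3) give $\pi(T)\ge0$ for every set $T$ of four columns. Expand the entrywise product of three distinct columns as $\sum_j\beta_jh_j$. The coefficient $\beta_j$ is 0 for these three columns, and is a value $\pi(T)$ for every other column. Thus $\beta_j\ge0$. Row 0 gives $\sum_j\beta_j=1$, and orthogonality gives $\sum_j\beta_j^2=1$. So one coefficient equals 1, and the product is itself a column.

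Negate rows so that one column is all ones. The columns then form a group under entrywise multiplication, isomorphic to $\mathbb F_2^k$. The rows are $n$ distinct characters of this group, so the matrix is $W$ up to permutations. □

**The Sylvester matrix at $t=n-6$.** We use Wu's set $S_0=\{0,1,2,4,8,15\}$ inside the subspace $V=\{0,\dots,15\}$. Put

$$w=\frac{3\cdot\mathbf 1+\mathbf 1_V-4\cdot\mathbf 1_{S_0}}{3n-8}.$$

This is a probability vector that vanishes on $S_0$.

Take a row $r\ne0$, and let $\nu$ be the number of ones among its four lowest bits. The row has total sum 0. If $\nu=0$, its sums over $V$ and $S_0$ are 16 and 6. If $\nu>0$, they are 0 and $5-2\nu+(-1)^\nu=\pm2$. In both cases $|(Ww)_r|=8/(3n-8)$. Therefore

$$g_{n-6}(\hat W)\le\frac8{3n-8}. \tag{4}$$

**The matrix $G$.** In a Hadamard matrix, call a nonempty set $T$ of columns *thin* if the mean of $|u_T|$ over the rows is less than $3|T|/8$. Call the matrix *good* if every set of six columns contains a thin set. A set of six columns is itself thin when the mean is less than $9/4$. For four columns the mean is $(3-\pi(T))/2$ by (2), so they form a thin set exactly when $\pi(T)>0$.

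Thin sets take the place of the dual certificates of [2].

**Lemma 3.** *A good Hadamard matrix $G$ of order $n\ge8$ satisfies $g_{n-6}(\hat G)>8/(3n-8)$.*

*Proof.* Let $w\in\Delta_{n-6}$ attain the gap. It vanishes on some thin set $T$, so $\langle u_T,Gw\rangle=n\sum_{j\in T}w_j=0$. Row 0 contributes $|T|$ to this inner product. Hence

$$|T|\le(\|u_T\|_1-|T|)\,\|\hat Gw\|_\infty .$$

The bracket is less than $(3n/8-1)|T|$, which gives the claim. □

We build good matrices by doubling. A *zero set* of a Hadamard matrix of order $m$ is the set of rows where $u_T=0$, for some four columns $T$ with $\pi(T)=0$. It has $3m/8$ elements and does not contain row 0. An *agreement set* is the set of nonzero rows on which two given distinct columns agree. It has $m/2-1$ elements.

**Lemma 4.** *Let $A$ and $B$ be good Hadamard matrices of order $m\ge8$. Suppose that no zero set of either matrix is contained in an agreement set of the other. Then $\begin{bmatrix}A&B\\A&-B\end{bmatrix}$ is a good Hadamard matrix.*

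*Proof.* The columns are orthogonal. Take six of them. They come from a set $T$ of columns of $A$, with sum $u$, and from $6-|T|$ columns of $B$, with sum $v$. Their sum is $(u+v,u-v)$. Its mean absolute value $\mu$ equals the mean of $\max(|u_r|,|v_r|)$ over the $m$ rows $r$. By symmetry we may assume $|T|\ge3$.

- If $|T|=6$, then $T$ contains a thin set of $A$, which stays thin after doubling.
- If $|T|=5$, then $|u_r|\ge1=|v_r|$. So $\mu$ is the mean of $|u|$, which is at most $\sqrt5<9/4$.
- If $|T|=3$, the maximum is 3 on at most half of the rows and 1 on the rest. So $\mu\le2$.
- If $|T|=4$ and $\pi(T)>0$, then $T$ is thin.

In the remaining case $|T|=4$ and $\pi(T)\le0$. Let $\theta$ be the fraction of rows with $u_r=v_r=0$. The maximum is 0 on these rows, 4 where $|u_r|=4$, and 2 elsewhere. By (2),

$$\mu=\frac94+\frac{\pi(T)}4-2\theta .$$

If $\pi(T)<0$, then $\mu<9/4$. If $\pi(T)=0$, the hypothesis gives $\theta>0$, and again $\mu<9/4$. □

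*Order 8.* Any two points of $\mathbb F_2^3$ lie in an affine plane, so the other six points contain the parallel plane. A plane has $\pi=1$. Hence $W_8$ is good.

*Order 16.* The agreement sets of $W_8$ are the lines of the Fano plane on the nonzero rows. A set $T$ of four columns with $\pi(T)=0$ has the form $j+\{0,e_1,e_2,e_3\}$ for a basis $e_1,e_2,e_3$. The sum $u_T$ vanishes at $r$ exactly when two of the three values $\langle r,e_i\rangle$ are 1. This means that $r\ne0$ and $\langle r,e_1+e_2+e_3\rangle=0$. So every zero set is a line too.

The translates of $\{0,1,3\}$ and the translates of $\{0,2,3\}$ form two Fano planes on $\mathbb Z_7$ with no common line. Order the nonzero rows of two copies of $W_8$ according to these two planes, and apply Lemma 4.

*Order 32.* Let $D\subset\mathbb Z_{31}$ be the set of the 16 squares, including 0. The Paley matrix $P$ consists of an all-ones row, an all-ones column, and a $31\times31$ block whose $(r,j)$ entry is $-1$ exactly when $r-j\in D$. We claim that

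$$\text{a product of between 2 and 6 distinct columns of }P\text{ has at least 8 entries }-1. \tag{5}$$

Let $\alpha\in\mathbb F_{32}$ have order 31. The two binary quadratic residue codes of length 31 consist of the elements of $\mathbb F_2[x]/(x^{31}-1)$ that vanish at $\alpha^i$ for all nonzero squares $i$, respectively for all nonsquares $i$. Both codes have minimum distance 7 [7, Chapter 16].

Put $d(x)=\sum_{i\in D}x^i$. Since 2 is a square modulo 31, the values $d(\alpha^i)$ lie in $\mathbb F_2$. They are constant on the nonzero squares and on the nonsquares, and these two constants add up to 1. So $d$ is 0 on one class and 1 on the other.

The entries $-1$ of a product in (5) are given by a word $a(x)d(x)$, where $a$ has weight between 1 and 6. The word $a$ lies in neither code, so $ad\ne0$. The word $ad$ lies in one of the codes, and it has even weight because $d(1)=0$. This proves (5).

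Six signs with sum $u$ and product $\rho$ satisfy $|u|\le u^2/4+(1+\rho)/2$. Equality holds for $|u|=0,2,4$, and the inequality is strict for $|u|=6$, as in row 0. Averaging over the rows and using (5), any six columns of $P$ have mean $|u|$ less than $3/2+3/4=9/4$. So $P$ is good.

*Order 64.* We apply Lemma 4 with $A=B=P$. Suppose that the zero set of $T$ lies in the agreement set of columns $i$ and $j$. The product over $T$ and the product over $\{i,j\}$ each have 16 entries $+1$. Both are $+1$ on row 0 and on the 12 rows of the zero set, so they differ in at most 6 rows. This contradicts (5) for the symmetric difference of $T$ and $\{i,j\}$.

*Orders at least 128.* Let $A$ be good of order $m\ge64$. Obtain $B$ by permuting the nonzero rows of $A$ uniformly at random. A given zero set of one matrix lies in a given agreement set of the other with probability

$$\prod_{i=1}^{3m/8}\frac{m/2-i}{m-i}\le\Big(\frac5{13}\Big)^{3m/8}<2^{-m/2}.$$

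The first inequality holds because the logarithm of a factor is concave and decreasing in $i$, and the mean of $i$ exceeds $3m/16$. The second holds because $(5/13)^3<1/16$.

There are at most $2\binom m4\binom m2<m^6/24$ such pairs of sets. The product $2^{-m/2}m^6/24$ equals $2/3$ at $m=64$ and decreases afterwards. So some permutation satisfies the hypothesis of Lemma 4.

We now have a good matrix $G$ in every order $2^k\ge16$. If $M$ is admissible and $g_k(M)=1$, then $g_{n-6}(M)=g_{n-6}(\hat W)$ by Lemma 2. Together with (4) and Lemma 3, this proves Theorem 1. □

**Remark 1 (The pair $(16,6)$).** The argument also gives the failure found in [2], though not the exact value $3/7$. Let $n=16$, and suppose that $w\in\Delta_6$ has $\|\hat Gw\|_\infty\le1/3$. Then $16\|w\|_2^2\le1+15/9$, so $w$ is uniform on six columns. The uniform vector $w'$ on the other ten columns has $\|\hat Gw'\|_\infty\le1/5$, against Lemma 3. Hence $g_6(\hat G)>1/3$, while $S_0$ shows that $g_6(\hat W)\le1/3$.

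## 4 The size of the failure

Put

$$\varphi(n,t)=\min\Big\{1,\ \sqrt{\Big(\frac1t-\frac1n\Big)\log\frac{2n}t}\,\Big\}.$$

**Theorem 5.** *Let $n=2^k\ge16$.*

*(a) For $2\le t\le n$, we have $g_t(\hat W)\le6\log n/(\sqrt t\,\log t)$.*

*(b) There is a Hadamard matrix $H^*$ of order $n$ with $g_t(\hat H^*)\ge c\,\varphi(n,t)$ for all $1\le t\le n$.*

*(c) Every admissible $U$ has $g_t(U)\le C\varphi(n,t)$ for all $1\le t\le n$.*

Define the *loss* $\Lambda(H)$ of a Hadamard matrix as the maximum of $g_t(U)/g_t(\hat H)$ over admissible $U$ and $1\le t<n$. Conjecture 2 for $H$ says that $\Lambda(H)=1$.

**Corollary 6.** *Let $n=2^k\ge16$. Every Hadamard matrix $H$ of order $n$ has $1<\Lambda(H)\le C\sqrt{\log n}$. Moreover,*

$$\Lambda(W)\ge c\sqrt{\log n},\qquad\Lambda(H^*)\le C,$$

*and $g_t(\hat W)<g_t(\hat H^*)$ whenever $2^{C\sqrt k}\le t\le n/C$.*

*Proof.* Theorem 1 gives $\Lambda(H)>1$. The upper bound on $\Lambda(H)$ follows from (1) and (c), and the bound on $\Lambda(H^*)$ from (b) and (c). For $k\le t\le n/2$, parts (a) and (b) give

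$$\frac{g_t(\hat H^*)}{g_t(\hat W)}\ge c\,\frac{\log t}{k}\sqrt{\log\frac{2n}t}.$$

At $t=\lceil\sqrt n\rceil$ this is at least $c\sqrt k$. It is at least $c\log t/\sqrt k$ for $t\le\sqrt n$, and at least $c\sqrt{\log(2n/t)}$ for $t\ge\sqrt n$. This gives the last assertion. □

**The upper bound for the Sylvester matrix.** Part (a) is the standard bias estimate for dual BCH codes [7, Chapter 9], read as a statement about gaps. Weil's bound [8, Theorem 5.38] says that if $q$ is a power of 2 and $f\in\mathbb F_q[x]$ has odd degree, then

$$\Big|\sum_{x\in\mathbb F_q}(-1)^{\mathrm{Tr}f(x)}\Big|\le(\deg f-1)\sqrt q .$$

Let $\ell=\lfloor\log t\rfloor$, $q=2^\ell$ and $d=\lceil k/\ell\rceil$. Choose an $\mathbb F_2$-linear injection $r\mapsto f_r$ from $\mathbb F_2^k$ into the $\mathbb F_q$-span of $x,x^3,\dots,x^{2d-1}$. For each $x\in\mathbb F_q$ there is a column $j(x)$ with $\mathrm{Tr}f_r(x)=\langle r,j(x)\rangle$ for all $r$. The distribution of $j(x)$ for uniform $x$ lies in $\Delta_t$. Hence $g_t(\hat W)\le2(d-1)/\sqrt q$. Part (a) follows from $d-1<k/\ell\le2k/\log t$ and $q\ge t/2$.

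**The matrix $H^*$.** We need a lower tail bound. The splitting into groups in its proof follows Montgomery-Smith [9].

**Lemma 7.** *Let $X=b+\sum_j\sigma_jx_j$, where $b$ and the $x_j$ are real and the $\sigma_j$ are independent uniform signs. Let $L\ge1$ be an integer.*

*(i) If $x\in\Delta_t$ and $L\le t$, then $\Pr(|X|\ge\sqrt{L/(8t)})\ge11^{-L}$.*

*(ii) If $\|x\|_\infty^2\le\|x\|_2^2/(2L)$, then $\Pr(|X|\ge\sqrt{L/8}\,\|x\|_2)\ge11^{-L}$.*

*Proof.* By symmetry assume $b\ge0$. Split the indices into $L$ groups $I$. The sum $Y=\sum_{j\in I}\sigma_jx_j$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y\ge\frac12\|x_I\|_2$ with probability at least $3/32>1/11$. So $X\ge\frac12\sum_I\|x_I\|_2$ with probability at least $11^{-L}$.

For (i), put at most $\lceil t/L\rceil\le2t/L$ nonzero entries in each group. Then $\|x_I\|_2\ge\sqrt{L/(2t)}\,\|x_I\|_1$.

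For (ii), fill $L-1$ groups in turn, and close each as soon as $\|x_I\|_2^2\ge\|x\|_2^2/(2L)$. Each uses at most a fraction $1/L$ of $\|x\|_2^2$. So the remaining indices form a last group with the same lower bound. □

For small $t$ we randomise the classical construction of Hadamard matrices from affine planes.

**Lemma 8.** *Let $k$ be sufficiently large and $q=2^{\lfloor k/4\rfloor}$. There is a Hadamard matrix $F$ of order $q^2$ with $g_t(\hat F)\ge c\min\{1,\sqrt{k/t}\}$ for all $t\le k^3$.*

*Proof.* The columns are the points of $\mathbb F_q^2$. For each of the $q+1$ directions, independently, choose a uniformly random bijection from its $q$ lines to the columns of $\hat W_q$. This gives $q-1$ rows, each constant on these lines. Rows of the same direction are orthogonal. Rows of different directions are orthogonal too, because they have sum 0 and two non-parallel lines meet in one point. With the all-ones row we obtain a Hadamard matrix $F$.

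Fix $t\le k^3$ and $w\in\Delta_t$. Put $L=\min\{t,\lfloor k/28\rfloor\}$ and $\varepsilon=\sqrt{L/(32t)}$, so that $11^L\le2^{k/8}$.

In at least $q+1-\binom t2\ge q/2$ directions, the points of the support of $w$ lie on distinct lines. Consider the first row of such a direction. Each sign pattern on the support has at least $(1-2t/q)^t\ge1/2$ times its probability under independent signs. By Lemma 7(i) and the independence of the directions,

$$\Pr(\|\hat Fw\|_\infty<2\varepsilon)\le\big(1-\tfrac1211^{-L}\big)^{q/2}\le\exp(-2^{k/8}/8).$$

The set $\Delta_t$ has an $\varepsilon$-net in the $\ell_1$ norm with at most $(q^2(1+2/\varepsilon))^t\le\exp(Ck^4)$ points. By a union bound over these nets and over $t$, some $F$ has $\|\hat Fw\|_\infty\ge2\varepsilon$ at every net point. Then $g_t(\hat F)\ge\varepsilon$ for every $t\le k^3$. □

The next lemma enlarges a matrix, keeps its gaps, and gains a new range of $t$. It uses a twisted Kronecker product, as in Diţă [10], with random signs. It also uses Talagrand's inequality [11]: if $f$ is convex and $\beta$-Lipschitz in the Euclidean norm, and $\sigma$ is a vector of independent uniform signs, then for $\delta>0$

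$$\Pr(f(\sigma)\le\mathbb Ef-\delta)\le C\exp(-c\delta^2/\beta^2).$$

**Lemma 9.** *Let $F$ be a Hadamard matrix of order $m$, and let $K=2^\kappa$ for an integer $\kappa\ge1$. There is a Hadamard matrix $H$ of order $mK$ such that*

*(i) $g_t(\hat H)\ge g_t(\hat F)$ for all $t\le m$;*

*(ii) $g_t(\hat H)\ge c\sqrt{\kappa/t}$ whenever $\max\{\kappa^3,m/K^5\}\le t\le m$.*

*Proof.* For $a,b\in\mathbb F_2^\kappa$ and $0\le i,j<m$, put

$$H_{(a,i),(j,b)}=F_{ij}\,\sigma_{aj}\,(-1)^{\langle a,b\rangle}.$$

Here $\sigma_{0j}=1$, and the other $\sigma_{aj}$ are independent uniform signs. Summing first over $b$ and then over $j$ shows that the rows are orthogonal. Row $(0,0)$ is all ones.

For $w\in\Delta_t$ define vectors $x_a\in\mathbb R^m$ by $x_{aj}=\sum_b(-1)^{\langle a,b\rangle}w_{jb}$. Then

$$(Hw)_{(a,i)}=\sum_jF_{ij}\sigma_{aj}x_{aj},\qquad|x_{aj}|\le x_{0j}.$$

The vector $x_0$ is a probability vector with at most $t$ nonzero entries, so the rows with $a=0$ give (i). For bounded $\kappa$, part (ii) follows from (1). We therefore assume that $\kappa$ is large.

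Fix $t$ as in (ii), and put

$$L=\lfloor\kappa/14\rfloor,\qquad\varepsilon=\tfrac1{16}\sqrt{L/t},\qquad\delta=\frac{\varepsilon}{32L\,11^L},\qquad\Omega=\{w\in\Delta_t:\|x_0\|_2^2\le L/t\}.$$

The set $\Omega$ does not depend on $\sigma$. If $w\in\Delta_t$ and $\|\hat Hw\|_\infty\le\varepsilon$, then (1) for $F$ gives $\|x_0\|_2^2\le1/m+\varepsilon^2\le L/t$, so $w\in\Omega$. It thus suffices to make

$$f(w)=\frac1{mK}\sum_{a\ne0}\sum_i\big(|(Hw)_{(a,i)}|-\varepsilon\big)_+$$

positive on $\Omega$, where $z_+=\max(z,0)$.

*One vector.* Fix $w\in\Omega$. Let $J=\{j:x_{0j}\le2L/t\}$, and let $x_a'$ be the restriction of $x_a$ to $J$. The mass of $x_0$ outside $J$ is at most $\|x_0\|_2^2\,t/(2L)\le1/2$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\frac1K\sum_a\|x_a'\|_2^2=\sum_{j\in J}\sum_bw_{jb}^2\ge\frac1{4t}.$$

Each $\|x'_a\|_2^2$ is at most $L/t$. Hence at least $K/(8L)-1\ge K/(16L)$ nonzero values of $a$ have $\|x_a'\|_2^2\ge1/(8t)$. Since $t\ge\kappa^3\ge64L^3$, these $a$ also satisfy

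$$\|x_a'\|_\infty^2\le4L^2/t^2\le\|x_a'\|_2^2/(2L).$$

Condition on all signs $\sigma_{aj}$ with $j\notin J$. By Lemma 7(ii), for each of these $a$ and each $i$, we have $|(Hw)_{(a,i)}|\ge2\varepsilon$ with probability at least $11^{-L}$. So the conditional mean of $f(w)$ is at least $2\delta$.

As a function of the vector $Hw$, the quantity $f(w)$ is convex and $(mK)^{-1/2}$-Lipschitz. As a function of the remaining signs, it is therefore convex and Lipschitz with constant $2L/(t\sqrt K)$. Talagrand's inequality and $121^L\le\sqrt K$ give

$$\Pr(f(w)\le\delta)\le C\exp\Big(-\frac{c\,tK}{L^3\,121^L}\Big)\le C\exp\big(-c\,t\sqrt K/\kappa^3\big).$$

*All vectors.* As a function of $w$, $f$ is 1-Lipschitz in the Euclidean norm. Every $w\in\Omega$ has $\|w\|_2\le\|x_0\|_2\le16\varepsilon$. Since $mK/t\le K^6$, the set $\Omega$ contains a $\delta$-net of size at most

$$\binom{mK}t\Big(1+\frac{32\varepsilon}\delta\Big)^t\le e^{C\kappa t}.$$

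For large $\kappa$, the probability that $f\le\delta$ at some net point is at most $3^{-t}$. Outside this event, $f>0$ on $\Omega$. As $\sum_{t\ge1}3^{-t}<1$, one choice of signs works for all $t$ in (ii). □

*Proof of Theorem 5(b).* If $k$ is bounded or $t>n/2$, the bound follows from (1) for any Hadamard matrix. So let $k$ be large and $t\le n/2$.

Put $e_0=k-2\lfloor k/4\rfloor$ and $e_{i+1}=\lfloor e_i/2\rfloor$, stopping at 0. Let $m_i=n/2^{e_i}$ and $\kappa_i=\lceil e_i/2\rceil$. Start with the matrix of order $m_0$ from Lemma 8. Apply Lemma 9 with $\kappa=\kappa_0,\kappa_1,\dots$ to pass through the orders $m_1,m_2,\dots$. The last step goes from order $n/2$ to order $n$, and we call its result $H^*$. By Lemma 9(i), every bound obtained on the way holds for $H^*$.

For $t\le k^3$, Lemma 8 gives the claim. Otherwise take the least $i$ with $t\le m_i$. If $i=0$, then $\log(n/t)\le k\le4\kappa_0$. If $i>0$, then $\log(n/t)<e_{i-1}\le2e_i+1\le5\kappa_i$. In both cases $t\ge m_i/2^{5\kappa_i}$ and $t\ge\kappa_i^3$. Lemma 9(ii) gives $g_t(\hat H^*)\ge c\sqrt{\kappa_i/t}$, and $\log(2n/t)\le6\kappa_i$. □

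**The upper bound for $U$.** The known bound is as follows ([3]; in this form, [4, Corollary 5]). If $1\le t\le n$ and $X\subseteq[-1,1]^n$, then every point of the convex hull of $X$ is within $C\sqrt{\log(2n/t)/t}$, in the maximum norm, of a convex combination of at most $t$ points of $X$. Together with $g_t\le1$, this proves (c) when $n-t$ is at least a fixed fraction of $n$.

For $t$ closer to $n$ we use two further results.

- By Figiel, Lindenstrauss and Milman [12, Section 5], there is an absolute constant $\gamma\in(0,1]$ with the following property. Every $d$-dimensional subspace of $\ell_1^n$ has a subspace of dimension at least $\gamma d$ that carries a Euclidean norm $|\cdot|$ with $|v|\le\|v\|_1\le2|v|$.
- By the Borsuk–Ulam theorem, every continuous odd map from the unit sphere of a $d$-dimensional normed space to $\mathbb R^{d-1}$ has a zero. We use it to derive a form of Ky Fan's theorem [13].

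**Lemma 10.** *Let $A\in[-1,1]^{n\times n}$, let $p$ be a probability vector, and let $s$ be an integer with $1\le s\le\gamma n/10$. There is $y\in\mathbb R^n$ such that $\|Ay\|_\infty\le C\sqrt s/n$ and $|y_j|\le p_j$ for all $j$, with $|y_j|=p_j$ for at least $2s$ indices $j$.*

*Proof.* By compactness, the set of pairs $(A,p)$ for which such a $y$ exists is closed. So we may assume that $A$ is invertible and that all $p_j$ are positive.

Let $d=\lceil4s/\gamma\rceil\le n/2$, and let $J$ index the $d$ smallest entries of $p$. Then $p_j\le2/n$ for $j\in J$. The vectors $v$ for which $A^\top v$ is supported on $J$ form a space of dimension $d$. Choose a subspace of dimension at least $4s$ with a Euclidean norm $|\cdot|$ as above.

On this subspace, $|(A^\top v)_j|\le\|v\|_1\le2|v|$ for each $j\in J$. So the squared singular values of $A^\top$, as a map from this Euclidean space to $\ell_2^J$, add up to at most $4d$. At most $2s$ of them exceed $2d/s$. Hence there is a further subspace $E$ of dimension $2s$ on which

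$$\|A^\top v\|_1\le\sqrt d\,\|A^\top v\|_2\le d\sqrt{2/s}\,|v|\le C\sqrt s\,\|v\|_1. \tag{6}$$

For $v\in E$ with $\|v\|_1=1$, define

$$z_r=\frac{v_r}{|v_r|+1/(2n)},\qquad x=A^{-1}z,\qquad\mu=\max_j\frac{|x_j|}{p_j}.$$

We have $\|z\|_\infty\le1$ and $v_rz_r\ge|v_r|-1/(2n)$. By (6),

$$\tfrac12\le\langle v,z\rangle=\langle A^\top v,x\rangle\le C\sqrt s\,\max_{j\in J}|x_j|\le C\sqrt s\cdot\frac{2\mu}n .$$

So the vector $y(v)=x/\mu$ satisfies $\|Ay(v)\|_\infty\le1/\mu\le C\sqrt s/n$ and $\max_j|y_j(v)|/p_j=1$. The map $v\mapsto y(v)$ is continuous and odd.

Let $\tau(v)$ be the $2s$-th largest of the numbers $|y_j(v)|/p_j$. It remains to find $v$ with $\tau(v)=1$. Suppose that there is none, and put

$$\psi_j(v)=\mathrm{sign}(y_j(v))\,\big(|y_j(v)|/p_j-\tau(v)\big)_+ .$$

The map $\psi$ is continuous and odd, and $\psi(v)$ has between 1 and $2s-1$ nonzero entries. Multiply it by a $(2s-1)\times n$ Vandermonde matrix with distinct nodes. Any $2s-1$ columns of that matrix are independent. We obtain a continuous odd map without a zero from the unit sphere of $E$ to $\mathbb R^{2s-1}$. This contradicts the Borsuk–Ulam theorem. □

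*Proof of Theorem 5(c).* The case $t=n$ is trivial. It remains to treat $t=n-s$ with $1\le s\le c_1n$, for a small absolute constant $c_1$.

Let $p$ be a probability vector with $Up=0$, and let $A$ be $U$ with an all-ones row added. Take $y$ from Lemma 10. After replacing $y$ by $-y$ if necessary, we have $y_j=-p_j$ for at least $s$ indices. The added row gives $|\sum_jy_j|\le C\sqrt s/n\le1/2$ when $c_1$ is small. So

$$w=\frac{p+y}{1+\sum_jy_j}$$

lies in $\Delta_{n-s}$, and $\|Uw\|_\infty\le2\|Ay\|_\infty\le C\sqrt s/n\le C\varphi(n,n-s)$. □

## 5 How the result can be checked

No step relies on a computer calculation. Beyond elementary facts, the proofs use the following results, each stated where it is needed.

1. Theorem 1 uses the Paley matrix of order 32 and the minimum distance of the binary quadratic residue codes of length 31. It does not use the certificates of [2].
2. Theorem 5(a) uses Weil's bound.
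3. Theorem 5(b) uses Talagrand's inequality.
4. Theorem 5(c) uses the bound of [3, 4], the Euclidean subspace theorem of [12], and the Borsuk–Ulam theorem.

## 6 Limits

- Like the conjecture, Theorem 1 concerns orders that are powers of 2. We do not decide the analogous question for other Hadamard orders.
- The orders 2, 4 and 8 are covered by the verification reported in [1], which we have not repeated. With it, Conjecture 2 holds in order $2^k$ exactly when $k\le3$.
- Theorem 5 determines the largest gap only up to constant factors, and we have not optimised the constants.
- The matrix $H^*$, and the matrix $G$ for $n\ge128$, come from probabilistic arguments and are not explicit.
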